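# LIMITS OF THE PRECONDITIONED AOR ITERATIVE METHOD FOR M-MATRICES: $I+L+U$ VERSUS ONE ENTRY PER ROW

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the gain that the preconditioner $P'=I+L+U$ can bring to the AOR method over the preconditioners $P$ that eliminate one entry in each row. Let $A=I-L-U$ be a nonsingular M-matrix of order $n$, let $0\le r\le 1$ and $0<w\le 1$, and put $N=\min\{n,1/(1-r)\}$. We prove that the asymptotic rate of convergence with $P'$ is at most $N+1$ times the rate with the best $P$. For the Jacobi method this factor is $2$, and it is sharp for every $n\ge3$. For every fixed $r<1$ it is sharp as $n\to\infty$. If the unknowns may also be reordered, the factor drops to $O(\sqrt N)$, and we construct matrices that attain this order for all $n\ge 60$.

AMS Mathematics Subject Classification: 65F10, 65F08.

Key words and phrases: M-matrix, AOR iterative method, preconditioner, comparison theorem, lower bound, ordering.

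## 1. Introduction

Consider a linear system $Ax=b$ of order $n\ge2$ whose matrix has unit diagonal. Write $A=I-B$, where $B=(b_{ij})=L+U$ is the sum of a strictly lower and a strictly upper triangular matrix. If a matrix $C=D_C-L_C-U_C$ is split into its diagonal and strictly triangular parts, its AOR iteration matrix is

$$(D_C-rL_C)^{-1}[(1-w)D_C+(w-r)L_C+wU_C].\tag{1}$$

For $C=A$ we denote it by $L_{r,w}$.

Noutsos and Tzoumas [1] select one index $k_i\ne i$ in each row and use the preconditioner $P=I+S$, where $S$ has the entries $b_{ik_i}$ in the positions $(i,k_i)$ and zeros elsewhere. The corresponding SOR method was studied in [2]. Wang, Zhang and Tan [3] use all off-diagonal entries, taking $P'=I+B$. The two preconditioned matrices are

$$PA=I-\hat B,\quad \hat B=B-S+SB,\qquad\qquad P'A=I-B^2 .$$

Their iteration matrices (1) are denoted by $\hat L_{r,w}$ and $\bar L_{r,w}$. In the convergent case, the comparison stated in [3] reads as follows.

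**Theorem ([3, Theorem 3.1]).** Suppose that $A$ is a Z-matrix with $0<\sum_{j\ne i}a_{ij}a_{ji}<1$ for all $i$, and that $0\le r\le w\le1$, $w\neq0$. Then $\rho(L_{r,w})<1$ implies $\rho(\bar L_{r,w})<\rho(\hat L_{r,w})$.

Salkuyeh, Hasani and Beik [4] compare $P'$ in the same direction with a larger, weighted family. Wang and Song [5] and Song [6] compare general nonnegative preconditioners with the unpreconditioned method. These statements rank methods but do not bound the size of the gain. We know of no earlier lower bound for $\rho(\bar L_{r,w})$ in terms of the methods of [1].

In this paper we ask how far the theorem above can be strengthened. Throughout,

$$A\text{ is a nonsingular M-matrix with unit diagonal},\qquad 0\le r\le1,\qquad 0<w\le1.\tag{2}$$

Thus $B\ge0$ and $\rho(B)<1$. This covers the convergent case of [3]. Put $N=\min\{n,1/(1-r)\}$, with $N=n$ for $r=1$.

Let $\hat\rho_{r,w}$ be the minimum of $\rho(\hat L_{r,w})$ over all choices $k=(k_1,\dots,k_n)$. Let $\tilde\rho_{r,w}$ be the minimum over all $k$ and all orderings, that is, all simultaneous permutations of the rows and columns of $A$. We prove

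$$\rho(\bar L_{r,w})\ \ge\ \hat\rho_{r,w}^{\;N+1},\qquad\qquad \rho(\bar L_{r,w})\ \ge\ \tilde\rho_{r,w}^{\;8+4\sqrt{2N+4}}.$$

The exponents bound the ratio of the asymptotic rates $-\ln\rho$. In particular, for fixed $r<1$, passing from $n$ well chosen entries to all $n^2-n$ entries gains only a bounded factor.

Section 2 proves the first inequality, together with versions for symmetric matrices and for an explicit choice of $k$. Section 3 proves the second. Section 4 shows that the first exponent is sharp for $r=0$ and $n\ge3$, and for each fixed $r<1$ as $n\to\infty$. It also shows that both exponents are correct up to absolute constant factors for all $n\ge60$.

The proofs use none of the comparisons in [1]–[6]. Weighting the two triangular parts separately is classical in the Stein–Rosenberg theory [7]. Taking geometric means of positive vectors goes back to Kingman [8], and Schep [9] applies it to products of nonnegative matrices. Walks weighted by their immediate reversals were studied by Bartholdi [10].

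**Remark 1.** No inequality of this form holds with the unpreconditioned method on the right. For $n=2$ the matrix $P'A$ is diagonal, so $\rho(\bar L_{r,1})=0$, while $\rho(L_{r,1})$ can be arbitrarily close to $1$.

## 2. Comparison results for the preconditioners $P'$ and $P$ in a given ordering

We begin with the tools. Vector inequalities, including strict ones, hold in every component, and $e$ is the vector of ones.

**Lemma 2.1 (see Varga [7]).** Let $H\ge0$ be a square matrix.

(1) $\rho(H)<1$ if and only if $Hx<x$ for some $x>0$, and if and only if $\sum_t H^t$ converges.

(2) $\rho(H)$ is an eigenvalue of $H$. It does not increase on passing to a smaller nonnegative matrix or to a principal submatrix. If $Hx\ge\lambda x$ with $0\ne x\ge0$, then $\rho(H)\ge\lambda$.

(3) If $H$ is irreducible, then $\rho(H)$ is a simple eigenvalue with a positive eigenvector.

The *weights* of a pair $(\alpha,\beta)$ of positive numbers are

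$$c_{ij}=\alpha\ \ (j<i),\qquad c_{ii}=1,\qquad c_{ij}=\beta\ \ (j>i).$$

For $G=(g_{ij})\ge0$ put $G[\alpha,\beta]=(c_{ij}g_{ij})$. We say that $G$ *admits* $(\alpha,\beta)$ if $\rho(G[\alpha,\beta])<1$. It then admits every smaller pair.

Write $\alpha_r(\beta)=r+(1-r)\beta$. By convexity, for $\beta,\gamma\ge1$,

$$\beta^{1-r}\le\alpha_r(\beta)\le\beta,\qquad \alpha_r(\beta^\gamma)\ge\alpha_r(\beta)^\gamma.\tag{3}$$

**Lemma 2.2.** Let $G\ge0$ and $\rho(G)<1$, and let $r,w$ be as in (2). Let $\mu_r(G)$ be the spectral radius of (1) for $C=I-G$ and $w=1$.

(1) For general $w$, that spectral radius is $1-w+w\mu_r(G)$.

(2) For $\beta\ge1$, we have $\beta\mu_r(G)<1$ if and only if $G$ admits $(\alpha_r(\beta),\beta)$. In particular, $\mu_r(G)<1$.

(3) If $G$ admits $(\alpha,\beta)$ and $\theta\ge1$, then $G$ admits $(\alpha\theta,\beta\theta^{1-n})$.

**Proof.** Put $M=D_C-rL_C$ and $F=(1-r)L_C+U_C$. Then $M^{-1}\ge0$ and $F\ge0$, and the iteration matrix equals $(1-w)I+wM^{-1}F$. This proves the first assertion.

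For the second, note that $M-\beta F=I-G[\alpha_r(\beta),\beta]$. If $(M-\beta F)x>0$ for some $x>0$, then $\beta M^{-1}Fx<x$. Conversely, if $\beta\mu_r(G)<1$, then $x=\sum_{t\ge0}(\beta M^{-1}F)^tM^{-1}e$ is positive and satisfies $(M-\beta F)x=e$.

For the third, let $G[\alpha,\beta]x<x$ with $x>0$, and put $x_i'=\theta^ix_i$. Then $\sum_jg_{ij}c_{ij}\theta^{i-j}x_j'<x_i'$. Here $\theta^{i-j}\ge\theta$ for $j<i$, and $\theta^{i-j}\ge\theta^{1-n}$ for $j>i$. □

The entries of $\hat B$ are

$$\hat b_{ii}=b_{ik_i}b_{k_ii},\qquad \hat b_{ik_i}=0,\qquad \hat b_{ij}=b_{ij}+b_{ik_i}b_{k_ij}\quad(j\ne i,k_i).\tag{4}$$

Since $(I-\hat B)A^{-1}e=Pe>0$, we have $\rho(\hat B)<1$. Hence Lemma 2.2 applies to both $\hat B$ and $B^2$. Put

$$\bar\mu=\mu_r(B^2),\qquad \hat\mu=\hat\rho_{r,1},\qquad\tilde\mu=\tilde\rho_{r,1}.$$

For $\gamma\ge1$ and $\mu\ge0$, convexity gives $1-w+w\mu^\gamma\ge(1-w+w\mu)^\gamma$. **It therefore suffices to prove the power inequalities of Sections 2 and 3 for $w=1$.**

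The next lemma is the main step.

**Lemma 2.3.** Let $1\le\alpha\le\beta$. If $B^2$ admits $(\alpha\beta,\beta^2)$, then $\hat B$ admits $(\alpha,\beta)$ for some choice of $k$.

**Proof.** Let $c_{ij}$ be the weights of $(\alpha,\beta)$ and $\bar c_{ij}$ those of $(\alpha\beta,\beta^2)$. Thus $\bar c_{ij}=\beta c_{ij}$ for $i\ne j$. Take $x>0$ with $B^2[\alpha\beta,\beta^2]x<x$. For $i\ne j$ define

$$y_{ij}=\eta+\sum_l b_{jl}\bar c_{il}x_l,\qquad h_{ij}=\sqrt{x_jy_{ij}}.$$

If $\eta>0$ is small enough, then $\sum_{l\ne j} b_{jl}y_{jl}<x_j$ for all $j$. By the Cauchy–Schwarz inequality,

$$h_{ij}^2>\Big(\sum_{l\ne j} b_{jl}\bar c_{il}x_l\Big)\Big(\sum_{l\ne j} b_{jl}y_{jl}\Big)\ge\Big(\sum_{l\ne j} b_{jl}\sqrt{\bar c_{il}}\;h_{jl}\Big)^2 .$$

Separating the term $l=i$ gives

$$h_{ij}>b_{ji}h_{ji}+\sum_{l\ne i,j}b_{jl}\sqrt{\beta c_{il}}\;h_{jl}.\tag{5}$$

Define

$$z_j=\min_{i\ne j}\frac{h_{ij}}{\sqrt{c_{ij}}}>0,$$

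and let $k_j$ be an index at which the minimum is attained.

Fix $j$ and put $i=k_j$. Apply (5) to $h_{ij}$, and then to the term $h_{ji}$ on its right side. Since $h_{jl}\ge\sqrt{c_{jl}}\,z_l$ and $h_{il}\ge\sqrt{c_{il}}\,z_l$, we obtain

$$h_{ij}>b_{ji}b_{ij}h_{ij}+\sum_{l\ne i,j}(b_{jl}+b_{ji}b_{il})\sqrt{\beta c_{il}c_{jl}}\;z_l.\tag{6}$$

For distinct $i,j,l$ we have $\beta c_{il}\ge c_{ij}c_{jl}$. Indeed, both sides equal $\beta^2$ if $i<j<l$, and otherwise $c_{ij}c_{jl}\le\alpha\beta\le\beta c_{il}$. So the square root in (6) is at least $\sqrt{c_{ij}}\,c_{jl}$. As $h_{ij}=\sqrt{c_{ij}}\,z_j$, division by $\sqrt{c_{ij}}$ yields

$$z_j>b_{ji}b_{ij}z_j+\sum_{l\ne i,j}(b_{jl}+b_{ji}b_{il})c_{jl}z_l .$$

By (4), this is row $j$ of $\hat B[\alpha,\beta]z<z$. □

**Lemma 2.4.** Fix $k$ and a pair $(\alpha,\beta)$ with weights $c_{ij}$. Let $\sigma_{ij}\ge1$, and suppose that $W=(\sigma_{ij}b_{ij})$ satisfies $\rho(W)<1$. If

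$$\sigma_{ij}\ge c_{ij}\quad\text{and}\quad\sigma_{ik_i}\sigma_{k_ij}\ge c_{ij}\qquad\text{whenever } j\ne i,k_i,$$

then $\hat B$ admits $(\alpha,\beta)$.

**Proof.** Take $z>0$ with $Wz<z$. By (4),

$$(\hat B[\alpha,\beta]z)_i\le\sum_{j\ne k_i}W_{ij}z_j+W_{ik_i}(Wz)_{k_i}\le(Wz)_i<z_i.\qquad\square$$

We can now prove the lower bounds.

**Theorem 2.1.** Under (2),

$$\rho(\bar L_{r,w})\ge\hat\rho_{r,w}^{\;N+1}.$$

If $r<1$, then moreover

$$\bar\mu\ge f_r(\hat\mu),\qquad\text{where}\quad f_r(t)=\frac{(1-r)t^2}{1-r+rt(1-t)}.\tag{7}$$

**Proof.** We may assume $\hat\mu>0$. Put $\beta=1/\hat\mu$ and $\alpha=\alpha_r(\beta)$. By Lemma 2.2(2), no $\hat B$ admits $(\alpha,\beta)$. Hence, by Lemma 2.3,

$$B^2\text{ does not admit }(\alpha\beta,\beta^2).\tag{8}$$

Suppose first that $r<1$. Put $s=r/(1-r)$ and $\bar\beta=\beta^2+s(\beta-1)$. Then $\bar\beta\ge\beta^2$ and $\alpha_r(\bar\beta)=\alpha\beta$, so (8) and Lemma 2.2(2) give $\bar\mu\ge1/\bar\beta=f_r(\hat\mu)$. Furthermore,

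$$\beta^{2+s}-\beta^2\ge s\beta^2\ln\beta\ge s(\beta-1).$$

Therefore $\bar\mu\ge\hat\mu^{2+s}=\hat\mu^{1+1/(1-r)}$.

It remains to show that $\bar\mu\ge\hat\mu^{n+1}$ for every $r\le1$. If not, then $\beta^{n+1}\bar\mu<1$, so $B^2$ admits $(\alpha,\beta^{n+1})$. Lemma 2.2(3) with $\theta=\beta$ now contradicts (8). □

**Corollary 2.1.** Let $A$ be as in (2). For some $k$, the Jacobi matrices $\bar J$ of $P'A$ and $\hat J$ of $PA$ satisfy $\rho(\bar J)\ge\rho(\hat J)^2$. For some $k$, the Gauss–Seidel matrices satisfy $\rho(\bar T)\ge\rho(\hat T)^{n+1}$.

When the preconditioners are applied in factored form, a Jacobi step with $P'$ needs two products with $B$. A step with $P$ needs one product and $O(n)$ further operations. Thus, apart from the cost of finding $k$, the best $P$ is asymptotically at least as efficient per product as $P'$.

**Corollary 2.2.** If (2) holds and $A$ is symmetric, then

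$$\rho(\bar L_{r,w})\ge\hat\rho_{r,w}^{\;(4-r)/(2-r)}\ge\hat\rho_{r,w}^{\;3}.$$

**Proof.** Keep $\alpha,\beta$ from the preceding proof, and put $\gamma=(4-r)/(2-r)\in[2,3]$. Suppose that $\beta^\gamma\bar\mu<1$. By (3), $B^2$ admits $(\alpha^\gamma,\beta^\gamma)$, and by transposition it admits $(\beta^\gamma,\alpha^\gamma)$.

Let $x,y$ be corresponding positive vectors from Lemma 2.1(1). Hölder's inequality, applied to the vectors $(x_i^{1-t}y_i^t)$ with $0\le t\le1$, shows that $B^2$ admits every pair $(u,v)$ with $uv=(\alpha\beta)^\gamma$ and $\alpha^\gamma\le u\le\beta^\gamma$. Take $u=\max\{\alpha^\gamma,\alpha\beta\}$. Since $\alpha\beta\ge\beta^{2-r}$,

$$v=\min\{\beta^\gamma,(\alpha\beta)^{\gamma-1}\}\ge\beta^2 .$$

This contradicts (8). □

The indices in Lemma 2.3 depend on an auxiliary vector. At the price of a constant factor, they can be read directly from $A$. Call $\{i,j\}$ a *mutual pair* if $k_i=j$ and $k_j=i$.

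**Theorem 2.2.** Assume (2), and let each $k_i$ maximize $a_{ij}a_{ji}$ over $j\ne i$. Then

$$\rho(\bar L_{r,w})\ge\rho(\hat L_{r,w})^{8N}.$$

**Proof.** Let $\beta\ge1$ satisfy $\beta^{8N}\bar\mu<1$. It suffices to show that $\hat B$ admits $(\beta,\beta)$, since then $\beta\mu_r(\hat B)<1$.

Put $\lambda=\beta^4$. Then $B^2$ admits $(\lambda^2,\lambda^2)$. This follows from Lemma 2.2(2), combined with (3) if $N=1/(1-r)$, and with Lemma 2.2(3) for $\theta=\lambda^2$ if $N=n$.

Suppose that $\{i,j\}$ is not mutual, say $k_j=l\ne i$, and put $p=b_{ij}b_{ji}$. Then $b_{jl}b_{lj}\ge p$. The principal submatrix of $B^2[\lambda^2,\lambda^2]$ on $\{i,l\}$ has diagonal entries at least $p$, and the product of its other two entries is at least $\lambda^4p^2$. Hence $(1+\lambda^2)p<1$. In particular $p<1/(1+\beta^2)$, which implies

$$0<\frac{\beta^2}{1-\beta^2p}\le\frac{\lambda}{1-p}.\tag{9}$$

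Consider walks $i_0,i_1,\dots,i_t$ with distinct consecutive indices. The $B$-weight of a walk is the product of the entries of $B$ along it. A *run* is a maximal stretch of consecutive steps on the same unordered pair. Inequality (5), with both parameters equal to $\lambda$, reads

$$h_{ij}>b_{ji}h_{ji}+\lambda\sum_{l\ne i,j}b_{jl}h_{jl}.$$

So the coefficient matrix on the right, indexed by ordered pairs, has spectral radius less than $1$. Summing its powers gives

$$\sum_{\text{walks}}\lambda^{\text{number of runs}}\cdot(B\text{-weight})<\infty.\tag{10}$$

Let $\sigma_{ij}=1$ on mutual pairs and $\sigma_{ij}=\beta$ otherwise, and put $W=(\sigma_{ij}b_{ij})$. Every walk arises from a unique walk whose runs have length $1$ or $2$, by lengthening each run by an even number of steps. Take such a short run, of $B$-weight $g$, on a pair with $b_{ij}b_{ji}=p$, and sum over its lengthenings.

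In (10) the run contributes the factor $\lambda g/(1-p)$. In the sum of all $W$-weights it contributes $g/(1-p)$ if the pair is mutual, and at most $\beta^2g/(1-\beta^2p)$ otherwise. By (9) and (10), the sum of all $W$-weights is finite. Thus $\rho(W)<1$.

If $j\ne i,k_i$, then $\{i,j\}$ is not mutual, and $\{i,k_i\}$ and $\{k_i,j\}$ are not both mutual. Lemma 2.4 now shows that $\hat B$ admits $(\beta,\beta)$. □

## 3. Comparison results for the preconditioners $P'$ and $P$ after reordering

When $r$ is near $1$, the exponent $N+1$ is large. A suitable ordering reduces it to the order of its square root. We choose $k_i$ as a weighted quantile of row $i$ and sort the unknowns by $i+k_i$. Put

$$m=2+\sqrt{2N+4},\qquad\text{so that}\quad m>4,\quad 2+\frac{2N}{m}=m-2.$$

**Lemma 3.1.** Let $1\le\alpha\le\beta\le\alpha^N$. If $B^2$ admits $(\alpha^{2m},\beta^{2m})$, then $\hat B$ admits $(\alpha,\beta)$ for some $k$ and some ordering.

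**Proof.** The hypothesis survives a small increase of $B$, and by (4) the conclusion survives a decrease. So we may assume that $b_{ij}>0$ for all $i\ne j$.

Let $c_{ij}$ be the weights of $(\alpha,\beta)$ in the original ordering, and take $x>0$ with

$$\sum_{j,l}b_{ij}b_{jl}c_{il}^{2m}x_l<x_i\qquad(1\le i\le n).\tag{11}$$

Put $u=\alpha^2$, $v=\beta^2$ and $\varepsilon=2/(mv)$.

Fix $j$ and consider the probability vector $\pi_l=b_{jl}x_l/(Bx)_j$. Let $\kappa$ be the largest index with $\sum_{l\ge\kappa}\pi_l\ge\varepsilon$. Then $\sum_{l>\kappa}\pi_l<\varepsilon$ and $\pi_\kappa>0$, so $\kappa\ne j$. Set $k_j=\kappa$. We claim that

$$c_{i\kappa}^2\sum_l\pi_lc_{\kappa l}^2\le\sum_l\pi_lc_{il}^{2m}\qquad(1\le i\le n).\tag{12}$$

(1) If $i=\kappa$, this holds because all weights are at least $1$.

(2) If $i<\kappa$, the left side is at most $v^2$ and the right side is at least $1+\varepsilon(v^m-1)$. So it suffices to prove $v^m-1\ge\frac m2(v^3-v)$ for $v\ge1$. Both sides vanish at $v=1$, and their derivatives satisfy $mv^{m-1}\ge mv^3\ge\frac m2(3v^2-1)$.

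(3) If $i>\kappa$, then $\pi_i<\varepsilon\le2/m$. The right side of (12) is at least

$$\pi_i+(1-\pi_i)u^m\ge u^{m(1-\pi_i)}\ge u^{m-2}.$$

On the other hand, since $1-1/v\le\ln v\le N\ln u$,

$$\sum_l\pi_lc_{\kappa l}^2\le u+\varepsilon(v-1)\le u+\frac{2N}m\ln u\le u^{1+2N/m}.$$

The left side is therefore at most $u^{2+2N/m}=u^{m-2}$. This proves (12).

Now put $y_i=\sum_jb_{ij}c_{k_ij}^2x_j>0$. Multiply (12) by $b_{ij}(Bx)_j$, sum over $j$, and use (11). The result is

$$\sum_jb_{ij}c_{ik_j}^2y_j<x_i .$$

With $z_i=\sqrt{x_iy_i}$, the Cauchy–Schwarz inequality gives

$$\sum_j\sigma_{ij}b_{ij}z_j<z_i,\qquad\text{where}\quad\sigma_{ij}=c_{ik_j}c_{k_ij}\ge1 .$$

Thus $W=(\sigma_{ij}b_{ij})$ satisfies $\rho(W)<1$.

Order the indices by nondecreasing $s_i=i+k_i$, breaking ties arbitrarily. If $\{i,j\}$ is mutual, then $s_j=s_i$. If it is not mutual, then $\sigma_{ij}\ge\alpha$. If in addition $\sigma_{ij}<\beta$, then $k_j\le i$ and $j\le k_i$, with at least one strict inequality, and so $s_j<s_i$.

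Let $j\ne i,k_i$, and consider either of the walks $i\to j$ and $i\to k_i\to j$. It contains a step on a pair that is not mutual, so the product of the $\sigma$'s along it is at least $\alpha$. If this product is less than $\beta$, then $s$ never increases along the walk and decreases at least once. In that case $j$ precedes $i$ in the new ordering.

Hence the product is always at least the weight of the position $(i,j)$ in the new ordering. Lemma 2.4, applied in that ordering, completes the proof. □

**Theorem 3.1.** Under (2),

$$\rho(\bar L_{r,w})\ge\tilde\rho_{r,w}^{\;8+4\sqrt{2N+4}}\ge\tilde\rho_{r,w}^{\;18\sqrt N}.$$

**Proof.** Let $\beta\ge1$ satisfy $\beta^{4m}\bar\mu<1$. By Lemma 2.2(2) and (3), $B^2$ admits $(\alpha_r(\beta)^{4m},\beta^{4m})$. By Lemma 2.2(3) with $\theta=\beta^{2m/n}$, it also admits $(\alpha^{2m},\beta^{2m})$, where

$$\alpha=\max\{\alpha_r(\beta),\beta^{1/n}\}.$$

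By (3), $\alpha\le\beta\le\alpha^N$. Lemma 3.1 gives a choice of $k$ and an ordering for which $\hat B$ admits $(\alpha_r(\beta),\beta)$. Hence $\beta\tilde\mu<1$.

Taking the supremum of these $\beta$ gives $\bar\mu\ge\tilde\mu^{4m}$. Finally, $4m\le(8+4\sqrt6)\sqrt N\le18\sqrt N$. □

**Corollary 3.1.** Let $A$ be as in (2). For some $k$ and some ordering, the Gauss–Seidel matrix $\hat T$ satisfies $\rho(\bar T)\ge\rho(\hat T)^{18\sqrt n}$, whichever ordering is used for $\bar T$.

## 4. Examples

Let $\Gamma(n,r,w)$ be the infimum of the exponents $\gamma>0$ for which $\rho(\bar L_{r,w})\ge\hat\rho_{r,w}^{\,\gamma}$ holds for all matrices of order $n$ in (2). Define $\tilde\Gamma(n,r,w)$ in the same way with $\tilde\rho_{r,w}$. We have shown that $\Gamma\le N+1$ and $\tilde\Gamma\le18\sqrt N$. We now bound these numbers from below.

**Theorem 4.1.** $\Gamma(n,0,w)=2$ for all $n\ge3$ and $0<w\le1$.

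**Proof.** Let $B$ be $\tau/d$ times the adjacency matrix of a $d$-regular graph on $n$ vertices, where $d\ge2$ and $0<\tau<1$. Put $g(\tau)=(d-1)\tau/(d-\tau)$.

Every row of the Jacobi matrix of $P'A$ has sum $g(\tau^2)$. By (4), row $i$ of the Jacobi matrix of $PA$ has sum $g(\tau)$ if $k_i$ is a neighbour of $i$, and sum $\tau\ge g(\tau)$ otherwise. Hence $\bar\mu=g(\tau^2)$ and $\hat\mu=g(\tau)$. Since $g(1)=1$ and $g'(1)>0$, the ratio $\ln\rho(\bar L_{0,w})/\ln\hat\rho_{0,w}$ tends to $2$ as $\tau\to1$. □

The case $d=4$ includes the shifted five-point Laplacian with periodic boundary conditions. Table 1, computed from these formulas, shows that the bound is nearly attained there.

Table 1. Jacobi spectral radii for $d=4$

| $\tau$ | best $P$: $\hat\mu$ | lower bound $\hat\mu^2$ | $P'$: $\bar\mu$ |
|---|---|---|---|
| 0.50 | 0.42857 | 0.18367 | 0.20000 |
| 0.80 | 0.75000 | 0.56250 | 0.57143 |
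| 0.90 | 0.87097 | 0.75858 | 0.76176 |
| 0.99 | 0.98671 | 0.97360 | 0.97364 |

The remaining examples have the form

$$B=\tau K,\qquad K=Q\otimes\tfrac1dE_d,\qquad0<\tau<1.\tag{13}$$

Here $E_d$ is the $d\times d$ matrix of ones, and $Q$ is a doubly stochastic matrix with zero diagonal, indexed by the residues $0,\dots,q-1$ modulo $q$. The indices of $K$ form $q$ consecutive blocks of size $d$.

If $n>qd$, we border $B$ with zero rows and columns. This only adds a zero block to $B^2$ and to $\hat B$. The arguments below allow zero rows in $S$, so the added indices can be ignored.

**Theorem 4.2.** (1) Fix $0\le r<1$. Every point $(t,f_r(t))$ with $0<t<1$ is a limit of pairs $(\hat\mu,\bar\mu)$ belonging to matrices in (2). Thus (7) is sharp when the order is unrestricted. Moreover, for $0<w\le1$,

$$\lim_{n\to\infty}\Gamma(n,r,w)=\frac{2-r}{1-r}.$$

(2) For the Gauss–Seidel method and $n\ge6$, we have $(n-1)/2\le\Gamma(n,1,1)\le n+1$.

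**Proof.** Let $q=2p+1\ge3$, and let $Q$ have ones in the positions $(s,s+p)$. It represents a single cycle, with $p+1$ entries above the diagonal and $p$ below. Its square has ones in the positions $(s,s-1)$, only one of which is above the diagonal. Hence

$$\rho(B[\alpha,\beta])=\tau(\alpha^p\beta^{p+1})^{1/q},\qquad\rho(B^2[\alpha,\beta])=\tau^2(\alpha^{q-1}\beta)^{1/q}.\tag{14}$$

The Perron vector of $B[\alpha,\beta]$ is constant on blocks. Also $\hat B\ge B-S$, and $B-S$ retains at least $d-1$ of the $d$ nonzero entries in each row. By Lemma 2.1(2), for every $k$,

$$\rho(\hat B[\alpha,\beta])\ge(1-1/d)\,\tau(\alpha^p\beta^{p+1})^{1/q}.\tag{15}$$

(1) Put $\beta_0=1/t$ and $\tau=(\alpha_r(\beta_0)\beta_0)^{-1/2}$, and let $p,d\to\infty$. For fixed $\beta>\beta_0$ and $\alpha=\alpha_r(\beta)$, the right side of (15) eventually exceeds $1$. Hence $\liminf\hat\mu\ge t$.

For fixed $\beta$ with $1\le\beta<1/f_r(t)$, we have $\alpha_r(\beta)<\alpha_r(\beta_0)\beta_0$. By (14), $\rho(B^2[\alpha_r(\beta),\beta])$ tends to $\tau^2\alpha_r(\beta)<1$. Hence $\limsup\bar\mu\le f_r(t)$.

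Since $f_r$ is continuous and strictly increasing, (7) forces $(\hat\mu,\bar\mu)\to(t,f_r(t))$. Consequently

$$\liminf_{n\to\infty}\Gamma(n,r,w)\ge\frac{\ln(1-w+wf_r(t))}{\ln(1-w+wt)}.$$

As $t\to1$, the right side tends to $f_r'(1)=(2-r)/(1-r)$. Theorem 2.1 gives the opposite bound.

(2) Take $d=2$, and let $q$ be the largest odd integer not exceeding $n/2$. For $r=1$, (14) and (15) give $\bar\mu=\tau^{2q}$ and $\hat\mu\ge(\tau/2)^{q/(p+1)}$. Letting $\tau\to0$, we get $\Gamma(n,1,1)\ge2(p+1)\ge(n-1)/2$. The upper bound is Theorem 2.1. □

To treat all orderings at once, we need one more lemma.

**Lemma 4.1.** In (13), let $d=12$ and let $K^2$ be irreducible. Put $\bar\varphi=(qd)^{-1}\sum_{i<j}(K^2)_{ij}$.

(1) If $\delta>1-r+\bar\varphi$, then $\bar\mu\le\tau^{2/\delta}$ for all $\tau$ sufficiently close to $1$.

(2) For each $k$ there are numbers $\chi_{ij}\in[0,1]$ with the following properties.

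- (a) If $i$ is a uniformly random index and, given $i$, the index $j$ is uniform in a block determined by $i$, then $\mathbb E(1-\chi_{ij})\le1/6$.
- (b) If $\prec$ is any ordering and $0<\varphi\le(qd)^{-1}\sum_{i\prec j}\chi_{ij}K_{ij}$, then $\mu_r(\hat B)\ge\tau^{2/\varphi}$ in that ordering.

**Proof.** (1) Let $\psi(\beta)=\rho(K^2[\alpha_r(\beta),\beta])$. At $\beta=1$ this is the simple eigenvalue $1$, with left and right eigenvector $e$. Therefore

$$\psi'(1)=\frac1{qd}\Big[(1-r)\sum_{i>j}(K^2)_{ij}+\sum_{i<j}(K^2)_{ij}\Big]<\delta .$$

It follows that $\tau^2\psi(\tau^{-2/\delta})<1$ for $\tau<1$ near $1$. Now apply Lemma 2.2(2).

(2) Put $S_0=S/\tau$ and $\hat K=K-S_0+S_0K$. Then $\hat K$ is stochastic, $\hat B\ge\tau^2\hat K$, and

$$I-\hat K=(I+S_0)(I-K).$$

Take $0\ne\nu\ge0$ with $\nu^T\hat K=\nu^T$. Since $K$ is irreducible and doubly stochastic, we can scale $\nu$ so that $\nu^T(I+S_0)=e^T$. Then $\nu\le e$. Each row of $S_0$ has sum at most $1/d$, so

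$$\frac1{qd}\sum_i(1-\nu_i)=\frac{\nu^TS_0e}{qd}\le\frac1d .$$

Define $\chi_{ij}=\nu_i$ for $j\ne k_i$, and $\chi_{ik_i}=0$. For the random pair in (a),

$$\mathbb E(1-\chi_{ij})\le\mathbb E(1-\nu_i)+\Pr(j=k_i)\le 2/d=1/6 .$$

For (b), suppose that $\hat B$ admits $(\alpha_r(\beta),\beta)$ in the ordering $\prec$, where $\beta\ge1$. Let $c_{ij}$ be the weights in that ordering. There is $z>0$ with $z_i>\tau^2\sum_j\hat K_{ij}c_{ij}z_j$ for all $i$. By concavity of the logarithm,

$$\ln z_i>2\ln\tau+\sum_j\hat K_{ij}(\ln c_{ij}+\ln z_j).$$

Multiply by $\nu_i$ and sum over $i$. The terms containing $z$ cancel. Since $\sum_i\nu_i\le qd$, $c_{ij}\ge1$ and $\nu_i\hat K_{ij}\ge\chi_{ij}K_{ij}$, we obtain $0>2\ln\tau+\varphi\ln\beta$. This excludes $\beta=\tau^{-2/\varphi}$, and Lemma 2.2(2) gives (b). □

**Theorem 4.3.** For all $n\ge60$, $0\le r\le1$ and $0<w\le1$,

$$\frac N{54}\le\Gamma(n,r,w)\le N+1,\qquad\qquad\frac{\sqrt N}{560}\le\tilde\Gamma(n,r,w)\le18\sqrt N .$$

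**Proof.** Only the lower bounds remain. Let $d=12$, and let $q$ be the largest odd integer not exceeding $n/12$. Then $q\ge5$ and $1/q\le17/n\le17/N$. Also $1-r\le1/N$.

Suppose that one value $\varphi$ satisfies the condition of Lemma 4.1(2b) for every $k$ and every permitted ordering. As $\tau\to1$,

$$\frac{\ln(1-w+w\tau^{2/\delta})}{\ln(1-w+w\tau^{2/\varphi})}\longrightarrow\frac\varphi\delta .$$

By Lemma 4.1, the exponent in question is then at least

$$\varphi/(1-r+\bar\varphi).\tag{16}$$

*The given ordering.* Take $Q$ from the proof of Theorem 4.2. Then $K^2$ is irreducible and $\bar\varphi=1/q$. A random pair $(i,j)$ with distribution $K_{ij}/(qd)$ satisfies $i<j$ with probability greater than $1/2$. By property (a), we may take $\varphi=1/2-1/6=1/3$. So (16) is at least $N/54$.

*All orderings.* Put $\varepsilon=1/(2\sqrt N)$. Let $Q$ have the entry $\varepsilon$ in the positions $(s,s+1)$ and the entry $1-\varepsilon$ in the positions $(s,s-2)$. Then $Q^2$ is a convex combination of the shifts by $+2$, $-1$ and $-4$, with positive coefficients, the first of which is $\varepsilon^2$. The shift by $-1$ makes $K^2$ irreducible. The two negative shifts lie above the diagonal only in rows $s\le3$. Hence

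$$1-r+\bar\varphi\le\frac1N+\varepsilon^2+\frac4q\le\frac{70}N .$$

Fix $k$ and an ordering $\prec$. Choose $s$ uniformly at random. Then choose $i_0,i_1,i_2$ independently and uniformly in the blocks $s,s+1,s+2$. At least one of the three arcs $(i_0,i_1)$, $(i_1,i_2)$, $(i_2,i_0)$ is increasing for $\prec$. By property (a), the expected sum of $\chi_{ij}$ over the increasing arcs is at least $1-3/6=1/2$.

A given pair $(i,j)$ occurs as an arc with probability at most $2/(qd^2)$, and it can occur only if $K_{ij}\ge\varepsilon/d$. Therefore

$$\frac12\le\frac2{\varepsilon qd}\sum_{i\prec j}\chi_{ij}K_{ij}.$$

We may thus take $\varphi=\varepsilon/4=1/(8\sqrt N)$ for every $k$ and every ordering. So (16) is at least $\sqrt N/560$. □

**Remark 2.** The results of this section remain true under the hypothesis $0<\sum_{j\ne i}a_{ij}a_{ji}<1$ of [3]. Indeed, add a small positive number to every off-diagonal entry of $B$ in any of the examples. The new matrix $A$ is irreducible, strictly diagonally dominant, and satisfies that hypothesis. The quantities $\rho(\bar L_{r,w})$, $\hat\rho_{r,w}$ and $\tilde\rho_{r,w}$ change arbitrarily little, because the minima are taken over finite sets.

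**Remark 3.** Some constants remain undetermined. For the Gauss–Seidel method in a given ordering, Theorem 4.2(2) leaves a gap of a factor of about two. We do not claim that the constants in Theorems 2.2, 3.1 and 4.3 are the best possible, nor that Corollary 2.2 is sharp for $r>0$.

## References

1. D. Noutsos, M. Tzoumas, *On optimal improvements of classical iterative schemes for Z-matrices*, J. Comput. Appl. Math. **188** (2006), 89–106.
2. X.Z. Wang, T.Z. Huang, Y.D. Fu, *Comparison results on preconditioned SOR-type iterative method for Z-matrices linear systems*, J. Comput. Appl. Math. **206** (2007), 726–732.
3. G. Wang, N. Zhang, F. Tan, *Preconditioned AOR iterative method for Z-matrices*, J. Appl. Math. & Informatics **28** (2010), 1409–1418.
4. D.K. Salkuyeh, M. Hasani, F.P.A. Beik, *On the preconditioned AOR iterative method for Z-matrices*, arXiv:1106.5087.
5. L. Wang, Y. Song, *Preconditioned AOR iterative methods for M-matrices*, J. Comput. Appl. Math. **226** (2009), 114–124.
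6. Y. Song, *On preconditioned AOR method for solving linear systems*, arXiv:2002.00690.
7. R.S. Varga, *Matrix Iterative Analysis*, 2nd ed., Springer, Berlin, 2000.
8. J.F.C. Kingman, *A convexity property of positive matrices*, Quart. J. Math. Oxford (2) **12** (1961), 283–284.
9. A.R. Schep, *Bounds on the spectral radius of Hadamard products of positive operators on $\ell_p$-spaces*, Electron. J. Linear Algebra **22** (2011), 443–447.
10. L. Bartholdi, *Counting paths in graphs*, Enseign. Math. (2) **45** (1999), 83–131.
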